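# THE SIMULATION COST OF OPTIMIZING WITH STREAMING DATA: MUTUAL INFORMATION AND THE VALUE OF INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many simulation replications are needed to keep a decision $\epsilon$-optimal for the current posterior objective while input data arrive. The objective is strongly convex, replications are independent and return unbiased gradients with bounded second moment, and the Bayesian input model is arbitrary. Only replications are charged. Let $I$ be the mutual information between the input parameter and the data, and let $V$ be the expected value of the data to the decision maker. For smooth objectives with a fixed condition number, being $\epsilon$-optimal in all periods with probability $1-\delta$ costs at most of order $1+I+V/\epsilon$ single-period solves, times one logarithm. For $\epsilon$-optimality in expectation, $1+V/\epsilon$ solves suffice up to logarithmic factors, without smoothness. When $I$ and $V/\epsilon$ exceed absolute constants and the condition number is at least three, we prove worst-case lower bounds that match up to these logarithms, and up to constants for small $\delta$ in the first case. They already hold for normal data with an unknown mean in three dimensions.

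## 1 INTRODUCTION

Simulation optimization (SO) selects a decision by experimenting with a simulator whose input distributions are fitted to data. When data keep arriving, the fitted model changes and earlier decisions go stale. Every period then poses a new SO problem, and one would like to know how much of the earlier simulation can be carried over.

Song and Shanbhag (2019) asked how little stochastic approximation (SA) effort is needed to keep up with such a stream. For smooth, strongly convex objectives and regular parametric input models, they gave a warm-start schedule with expected sub-optimality $\mathscr O(N_k^{-1/2})$ after $N_k$ observations. He et al. (2024) developed restart and warm-start schemes that attain the best possible order of sub-optimality. Liu et al. (2024) applied stochastic gradient steps to the posterior average of the objective, which is the formulation used here. These papers give sufficient budgets for particular schemes. They leave open what budget is necessary and which features of the input model determine it.

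Several other lines of work are close. Feng and Staum (2017), Liu and Zhou (2019), and Lau and Gandy (2014) reuse old samples by reweighting them. Cutler et al. (2023) track a minimizer under bounded drift, and Mavrothalassitis et al. (2024) track the minimizer of a growing finite sum. Nguyen (2026) determines how often a Bayesian learner must revise its action when the exact Bayes action is available for free. Our lower bounds charge for computing that action.

We show that two numbers govern the simulation cost: the mutual information $I$ and the value of information $V$. Suppose the objective is $\mu$-strongly convex and the unbiased gradient estimator has second moment at most $C^2$. One period's problem can be solved to accuracy $\epsilon$ with order $M_\epsilon=C^2/(\mu\epsilon)$ replications. Our results are as follows.

1. If the gradient is also $L$-Lipschitz and $L/\mu$ is fixed, all deployed decisions can be made $\epsilon$-optimal, with probability $1-\delta$, at expected cost $\mathscr O(M_\epsilon U\log(U/\delta))$. Here $U$ is a known upper bound on $1+I+V/\epsilon$ (Theorem 1). The horizon, the dimensions, and the input model enter in no other way. No continuity in the input parameter is assumed.
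2. If $\epsilon$-optimality is required only in expectation in each period, the cost is $\mathscr O(M_\epsilon(1+V/\epsilon))$ times a factor polylogarithmic in $M_\epsilon$ and the horizon. This holds even if $I=\infty$ and without a Lipschitz gradient (Theorem 2).
3. Both bounds are minimax optimal up to their logarithmic factors, provided that $L\ge3\mu$, the bounds on $I$ and $V/\epsilon$ exceed absolute constants, and $\delta$ is below an absolute constant. The first is optimal up to a constant if also $\delta\le1/U$ (Theorem 3).

Thus, in the worst case, each $\epsilon$ of value in the data costs a full solve, whatever warm start or reuse is attempted. Being right in all periods at once costs one more solve per nat of information.

Some ingredients are known. Sampling under the upper envelope of several densities is related to the couplings of Kleinberg and Tardos (2002) and Li and El Gamal (2018). Lemma 2 adapts Doob's $L\log L$ argument, and we sum information gains by the chain rule as in Russo and Van Roy (2016). Our optimality certificate is the proximal gap used by Karimi et al. (2016). Simulating future data is preposterior analysis (Raiffa and Schlaifer 1961), and a form of identity (1) appears in Nguyen (2026).

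Section 2 formulates the problem. Section 3 presents and analyzes two SA schemes, Section 4 proves the lower bounds and two corollaries, and Section 5 concludes.

## 2 PROBLEM STATEMENT

The input parameter $\theta^*$ has prior $\pi_0$ on a standard Borel space $\Theta$. A data batch $Z_k$ arrives in period $k=1,\dots,K$. The joint law of $(\theta^*,Z_1,\dots,Z_K)$, called the *input model*, is known and is not affected by the decisions. It is otherwise arbitrary. Let $\pi_k$ be the posterior in period $k$, let $X\subset\mathbb R^n$ be compact and convex, and let $f(x,\theta)$ be the expected simulation output. Define
$$f_k(x)=\int f(x,\theta)\,\pi_k(d\theta),\qquad f_k^*=\min_{x\in X}f_k(x),\qquad r_k(x)=f_k(x)-f_k^*.$$

In each period $k=0,\dots,K$, a procedure sees the data so far, runs replications, and deploys $x_k\in X$. A replication at any chosen $(x,\theta)$ returns $G(x,\theta,\omega)$ with a fresh, independent $\omega$. The *cost* is the expected total number of replications. Computations that involve only the input model are free. All functions are jointly measurable.

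**Assumption 1** For every $\theta$, $f(\cdot,\theta)$ is continuously differentiable and $\mu$-strongly convex on $X$. Moreover, $\mathbb E[G(x,\theta,\omega)]=\nabla_xf(x,\theta)$ and $\mathbb E\|G(x,\theta,\omega)\|^2\le C^2$.

**Assumption 2** For every $\theta$, $\nabla_xf(\cdot,\theta)$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

The expected sub-optimality of $x_k$ under $\theta^*$ equals $R_k+\mathbb E[r_k(x_k)]$, where $R_k=\mathbb E[f_k^*-\min_xf(x,\theta^*)]$. Hence $R_k$ is the best possible with unlimited simulation, and $r_k(x_k)$ is the loss due to limited simulation. For $0<\epsilon\le C^2/\mu$ and $0<\delta\le1/2$, we consider two guarantees:
$$\text{(E)}\quad \max_k\mathbb E[r_k(x_k)]\le\epsilon,\qquad\qquad \text{(U)}\quad \mathbb P\big(\max_k r_k(x_k)>\epsilon\big)\le\delta.$$
The mutual information and the value of information are
$$I=\mathbb E[\mathrm{KL}(\pi_K\|\pi_0)],\qquad V=f_0^*-\mathbb E[f_K^*]=R_0-R_K.$$
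Two familiar cases show the size of $I$.

(I) *Regular parametric models.* For $N$ i.i.d. observations and $d$ parameters, $I$ grows like $(d/2)\log N$ (Clarke and Barron 1994).

(II) *Finitely many candidate models.* Here $I\le\log|\Theta|$, however long the stream and whatever the dependence among the data.

Subtracting $f(x^\circ,\theta)$ for a fixed $x^\circ$ changes neither $r_k$ nor $G$, so we may take $f$ bounded. Replacing $x$ by $\mu x/C$ and $f$ by $\mu f/C^2$, **we take $\mu=C=1$ in the algorithms and proofs**. Then $M_\epsilon=1/\epsilon$, $L=\kappa$, $r_k\le1/2$, and $V\le1/2$. The letter $c$ denotes a positive absolute constant that may change from line to line.

Let $\mathscr G_k$ be generated by $Z_1,\dots,Z_k$ and all random numbers of the procedure and the simulator. These random numbers are independent of $\theta^*$ and the data. Each $f_k(x)$ is a $\mathscr G_k$-martingale, so $f_k^*$ is a supermartingale. For stopping times $S\le T\le K$ and a $\mathscr G_S$-measurable $y$, optional stopping gives
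$$\mathbb E[r_T(y)\mid\mathscr G_S]=r_S(y)+\mathbb E[f_S^*-f_T^*\mid\mathscr G_S].\tag{1}$$

## 3 ALGORITHM STATEMENT AND ANALYSIS

Section 3.1 states the two schemes. Sections 3.2 and 3.3 show that they deliver (U) and (E), respectively.

### 3.1 Algorithm Statement

Given a distribution $\pi$ on $\Theta$, the subroutine $\mathrm{SA}(\pi,M)$ starts from any $z_0\in X$, draws i.i.d. $\theta_t\sim\pi$, and computes
$$z_t=\Pi_X\Big[z_{t-1}-\tfrac2{t+1}G(z_{t-1},\theta_t,\omega_t)\Big],\qquad y=\tfrac2{M(M+1)}\sum_{t=1}^Mt\,z_{t-1}.$$
If $r_\pi$ is the optimality gap for the $\pi$-average of $f$, then by Lacoste-Julien et al. (2012),
$$\mathbb E[r_\pi(y)]\le 2/(M+1).\tag{2}$$

Both schemes run in epochs, each with fresh random numbers. Epoch $j$ starts in period $S_j$, with $S_1=0$. It computes $y_j=\mathrm{SA}(\pi_{S_j},M)$ and deploys $y_j$ in the periods $S_j\le k<T_j$. If $T_j\le K$, the next epoch starts in period $S_{j+1}=T_j$; the case $T_j=S_j$ is allowed. If $T_j=K+1$, the number of epochs is $J=j$, and we put $S_i=K$ for $i>J$. The schemes differ in how they choose $T_j$. Below, $s$ and $y$ stand for $S_j$ and $y_j$.

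**Monitored SA.** Suppose $I<\infty$. The joint law of $\theta^*$ and the data then has a density with respect to the product of its marginals. Conditional expectations of this density give versions $p_k=d\pi_k/d\pi_0$ such that $p_k(\theta)$ is a martingale in $k$ for $\pi_0$-almost every $\theta$. Within an epoch, define the *envelope* and its mass by
$$\bar p_k=\max_{s\le i\le k}p_i,\qquad \alpha_k=\int\bar p_k\,d\pi_0,\qquad \bar p_{s-1}=0,\quad\alpha_{s-1}=0.$$

A *monitor* has $m$ particles with independent thresholds $U_i\sim\mathrm{Unif}(0,3)$. Particle $i$ is born in the period $\beta_i=k$ for which $\alpha_{k-1}<U_i\le\alpha_k$. At birth it draws $\theta_i$ from the $\pi_0$-density $(\bar p_k-\bar p_{k-1})/(\alpha_k-\alpha_{k-1})$ and runs one replication, $G_i=G(y,\theta_i,\omega_i)$. In period $k$ the monitor estimates $\nabla f_k(y)$ by
$$\hat g_k=\frac3m\sum_{i:\,\beta_i\le k}\frac{p_k(\theta_i)}{\bar p_k(\theta_i)}\,G_i.$$
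It votes to stop if $\rho(y,\hat g_k)>\sqrt\epsilon/2$, where
$$\rho(y,g)^2=\max_{x\in X}\big\{g^T(y-x)-\tfrac12\|y-x\|^2\big\},\qquad\rho\ge0.$$

Given $\delta_j\in(0,1/2]$, epoch $j$ runs $\ell_j=\lceil\log_2(1/\delta_j)\rceil$ independent monitors. The time $T_j$ is the first period in which $\alpha_k>3$ or at least half of the monitors vote to stop, and is $K+1$ if there is none. We take $M=\lceil128\kappa/\epsilon\rceil$ and $m=\lceil256c_1/\epsilon\rceil$, where $c_1\ge2$ is the constant in Lemma 3.

**Look-ahead SA.** Put $\tau=\epsilon/100$, $M=\lceil8/\tau\rceil$, and $\nu=\lceil\log(\lceil\log_2(K+2)\rceil/\tau^2)\rceil$. This scheme chooses $T_j$ at the start of the epoch, using three nested steps.

- *Test $(\pi,t)$.* Let $M_t=\lceil1024/t\rceil$ and $z=\mathrm{SA}(\pi,M_t)$. Average $M_t$ independent copies of $G(z+u(y-z),\theta,\omega)^T(y-z)$, with $\theta\sim\pi$ and $u\sim\mathrm{Unif}(0,1)$. Vote "high" if the average exceeds $t/2$. The test returns the majority of $\lceil\log_2(1/\tau)\rceil$ independent votes.
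- *Forecast for period $k\ge s$.* For every $l\ge0$ with $t_l=2^l\tau\le1$, draw $\nu2^l$ independent continuations $Z_{s+1},\dots,Z_k$ from their predictive law. For each, form the posterior $\pi$ and run Test $(\pi,t_l)$. Label $k$ "stale" if more than $24\nu$ tests in total return "high", and "fresh" otherwise.
- *Bisection.* Label $s-1$ fresh and $K+1$ stale. Using at most $\lceil\log_2(K+2)\rceil$ forecasts, find a stale period $T_j$ whose predecessor is fresh.

For both schemes we will find a submartingale $\Phi_k$ such that
$$\mathbb P(J\ge j+1)\le\tfrac12\mathbb P(J\ge j)+\mathbb E[\Phi_{S_{j+1}}-\Phi_{S_j}]\quad\text{for all }j\ge1.\tag{3}$$
Summing over $j\le l$ gives $\mathbb E[\min(J,l)]-1\le\frac12\mathbb E[\min(J,l)]+\mathbb E[\Phi_K-\Phi_0]$. Letting $l\to\infty$,
$$\mathbb E[J]\le2+2\,\mathbb E[\Phi_K-\Phi_0].\tag{4}$$

### 3.2 Analysis of Monitored SA

Assumptions 1 and 2 hold throughout this subsection, and $I<\infty$. The first lemma shows that one gradient certifies a decision.

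**Lemma 1** We have $r_k(y)\le\rho(y,\nabla f_k(y))^2\le\kappa\,r_k(y)$ and $|\rho(y,g)-\rho(y,g')|\le\sqrt2\|g-g'\|$.

*Proof.* The first inequality is strong convexity. Let $x$ attain the maximum defining $\rho(y,g)$. For $g=\nabla f_k(y)$, smoothness gives $f_k(y)-f_k(y+(x-y)/\kappa)\ge\rho(y,g)^2/\kappa$, which proves the second.

For any $g$, the maximand is strongly concave and vanishes at $y$, so $\rho(y,g)^2\ge\frac12\|y-x\|^2$. Therefore
$$\rho(y,g)^2\le\rho(y,g')^2+\sqrt2\|g-g'\|\,\rho(y,g).$$
This implies $\rho(y,g)\le\rho(y,g')+\sqrt2\|g-g'\|$, and symmetry completes the proof. ∎

Next, the envelope is unlikely to grow unless information arrives. Let $H_k=\mathrm{KL}(\pi_k\|\pi_0)$, a submartingale with $H_0=0$ and $\mathbb E[H_K]=I$.

**Lemma 2** For an epoch starting in period $s$ and any stopping time $s\le T\le K$,
$$\mathbb P(\alpha_T>3\mid\mathscr G_s)\le2\,\mathbb E[H_T-H_s\mid\mathscr G_s].$$

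*Proof.* Condition on $\mathscr G_s$. Where $p_s(\theta)=0$, all later densities vanish almost surely. Elsewhere $\Lambda_k=p_k(\theta)/p_s(\theta)$ is a nonnegative martingale starting at 1. Its maximum $\Lambda^*=\max_{s\le k\le T}\Lambda_k$ is integrable because $K$ is finite.

Doob's inequality says that $t\,\mathbb P(\Lambda^*\ge t)\le\mathbb E[\Lambda_T;\Lambda^*\ge t]$. Divide by $t$ and integrate over $t\ge2$. Then apply Young's inequality $uv\le\psi(u)+e^v-1$, where $\psi(u)=u\log u-u+1$:
$$\mathbb E(\Lambda^*-2)_+\le\mathbb E[\Lambda_T\log_+(\Lambda^*/2)]\le\mathbb E[\psi(\Lambda_T)]+\tfrac12\mathbb E(\Lambda^*-2)_+.$$
Thus $\mathbb E(\Lambda^*-2)_+\le2\,\mathbb E[\psi(\Lambda_T)]$. Since $\alpha_T=\int\Lambda^*d\pi_s$, we have $\mathbf 1\{\alpha_T>3\}\le\int(\Lambda^*-2)_+d\pi_s$. Also $\int\psi(\Lambda_T)d\pi_s=\mathrm{KL}(\pi_T\|\pi_s)$. Its expectation is $\mathbb E[H_T-H_s]$, because $\mathbb E\int p_T\log p_s\,d\pi_0=H_s$. ∎

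The key estimate is that a monitor is accurate in all periods at once, with no loss for the number of periods. For the analysis, we let every monitor run through period $K$.

**Lemma 3** Condition on the data through period $s$, the earlier epochs, and $y$.

(i) Given also all later data, $\mathbb E\|\hat g_k-\nabla f_k(y)\|^2\le3/m$ whenever $\alpha_k\le3$.

(ii) Averaging over the later data, for an absolute constant $c_1\ge 2$,
$$\mathbb E\Big[\max_{k\ge s:\,\alpha_k\le3}\|\hat g_k-\nabla f_k(y)\|^2\Big]\le c_1/m.$$

*Proof.* Put $W_i(k)=\mathbf 1\{\beta_i\le k\}\,p_k(\theta_i)/\bar p_k(\theta_i)\in[0,1]$. Set $G_i=0$ for a particle that is never born.

(i). Given the data, the particles are i.i.d. If $\alpha_k\le3$, then $\mathbb P(\beta_i\le k,\theta_i\in d\theta)=\frac13\bar p_k(\theta)\pi_0(d\theta)$. Hence $3W_i(k)G_i$ has mean $\nabla f_k(y)$ and second moment at most $3\int(p_k^2/\bar p_k)\,d\pi_0\le3$.

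(ii). Let $\xi_i$ be independent random signs. By symmetrization conditional on the data, it suffices to show that
$$\mathbb E\max_{s\le k\le K}\Big\|\sum_i\xi_iG_iW_i(k)\Big\|^2\le cm.\tag{5}$$
Let $\mathscr H_k$ be generated by the data through period $k$, all $U_i$ and $\xi_i$, and the pairs $(\theta_i,G_i)$ with $\beta_i\le k$.

A particle is born where $p_k=\bar p_k$, so $W_i(\beta_i)=1$. For $k\ge\beta_i$,
$$W_i(k+1)=\min\{p_{k+1}(\theta_i)/\bar p_k(\theta_i),\,1\},$$
so $\mathbb E[W_i(k+1)\mid\mathscr H_k]\le W_i(k)$. Thus $Y_i(k)=\mathbf 1\{\beta_i\le k\}-W_i(k)$ is a $[0,1]$-valued submartingale that vanishes for $k\le\beta_i$. Write its Doob decomposition as $Y_i=\mathcal M_i+\mathcal A_i$, with $\mathcal M_i$ a martingale and $\mathcal A_i$ predictable and nondecreasing. Both vanish for $k\le\beta_i$.

We bound their second moments, dropping the index $i$ and writing $\Delta$ for the increment from $k$ to $k+1$. Since $Y\ge0$ and $\Delta\mathcal A\ge0$,
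$$\mathbb E[(\Delta\mathcal M)^2\mid\mathscr H_k]\le\mathbb E[Y(k+1)^2-Y(k)^2\mid\mathscr H_k].$$
Also $\mathcal A(K)^2\le2\sum_k\Delta\mathcal A\,(\mathcal A(K)-\mathcal A(k))$, and $\mathbb E[\mathcal A(K)-\mathcal A(k)\mid\mathscr H_k]\le1$. It follows that
$$\mathbb E[\mathcal M_i(K)^2\mid\mathscr H_{\beta_i}]\le1,\qquad\mathbb E[\mathcal A_i(K)^2\mid\mathscr H_{\beta_i}]\le2.\tag{6}$$

Now split the sum in (5) according to $W_i(k)=\mathbf 1\{\beta_i\le k\}-\mathcal A_i(k)-\mathcal M_i(k)$. Because $G_i$ is known at birth, $\sum_i\xi_iG_i\mathcal M_i(k)$ is a martingale. Doob's $L^2$ inequality, the independence of the signs, and (6) bound its expected squared maximum by $4m$.

The other two parts have the form $\sum_i\xi_iG_iu_i(k)$, with $u_i$ nonnegative and nondecreasing. Condition on everything except the signs. Fix one coordinate, with entries $\gamma_i$ of $G_i$. Let
$$P_k=\sum_i\xi_i\gamma_iu_i(k),\qquad\Gamma_k=\sum_i\gamma_i^2u_i(k)^2,\qquad P_{s-1}=\Gamma_{s-1}=0.$$
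For $k<l$,
$$\mathbb E(P_l-P_k)^4\le3\Big(\sum_i\gamma_i^2(u_i(l)-u_i(k))^2\Big)^2\le3(\Gamma_l-\Gamma_k)^2.$$
By Theorem 1 of Móricz (1976), any sequence with this increment bound satisfies $\mathbb E\max_kP_k^4\le c\,\Gamma_K^2$, regardless of its length. Hence $\mathbb E\max_kP_k^2\le c\,\Gamma_K$. Summing over coordinates and removing the conditioning gives the bound $c\sum_i\mathbb E[\|G_i\|^2u_i(K)^2]$. By (6), this is at most $cm$. ∎

**Theorem 1** Suppose Assumptions 1 and 2 hold and $I<\infty$. Monitored SA has the following properties.

(i) $\mathbb E[J]\le2+4I+32\kappa V/\epsilon$.

(ii) Conditionally on any data sequence, the probability that some deployed decision has $r_k(x_k)>\epsilon$ is at most $\sum_j\delta_j\,\mathbb P(J\ge j\mid\text{data})$.

In particular, if $\bar J\ge2+4I+32\kappa V/\epsilon$ and $\delta_j=\delta/\bar J$, then (U) holds at cost at most
$$c\,M_\epsilon\Big(1+I+\frac{\kappa V}\epsilon\Big)\Big(\kappa+\log\frac{\bar J}\delta\Big).$$

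*Proof.* (i). Call a monitor *inaccurate* if the maximum in Lemma 3(ii) exceeds $\epsilon/32$. Suppose $\alpha_k\le3$ and $r_k(y_j)\le\epsilon/(16\kappa)$. By Lemma 1, an accurate monitor has $\rho(y_j,\hat g_k)\le\sqrt\epsilon/4+\sqrt\epsilon/4$ and does not vote to stop. So epoch $j$ has a successor only if one of three events occurs.

(a) Its envelope mass in period $S_{j+1}$ exceeds 3. By Lemma 2, this has probability at most $2\,\mathbb E[H_{S_{j+1}}-H_{S_j}]$.

(b) At least half of its monitors are inaccurate. Each is inaccurate with conditional probability at most $32c_1/(m\epsilon)\le1/8$. By Markov's inequality, this event has probability at most $\frac14\mathbb P(J\ge j)$.

(c) $r_{S_{j+1}}(y_j)>\epsilon/(16\kappa)$. By Markov's inequality, (1), and (2), this has probability at most $\frac14\mathbb P(J\ge j)+(16\kappa/\epsilon)\,\mathbb E[f^*_{S_j}-f^*_{S_{j+1}}]$.

Thus (3) holds with $\Phi_k=2H_k-(16\kappa/\epsilon)f_k^*$, and (4) gives the claim.

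(ii). Condition on all the data, the earlier epochs, and $y_j$. The first period $k\ge S_j$ with $r_k(y_j)>\epsilon$ is then deterministic. If epoch $j$ ever deploys a bad decision, it does so in this period.

In that case $\alpha_k\le3$, and more than half of the monitors do not vote to stop. By Lemma 1, each of these has squared error above $\epsilon/8$. By Lemma 3(i), each monitor has such an error with probability at most $24/(m\epsilon)\le1/16$, independently of the others. The probability of failure is therefore at most $2^{\ell_j}16^{-\ell_j/2}\le\delta_j$. Sum over $j$.

Finally, epoch $j$ uses at most $M+m\ell_j$ replications. With $\delta_j=\delta/\bar J$, the failure probability is at most $\delta\,\mathbb E[J]/\bar J\le\delta$, and the cost bound follows from (i). ∎

**Remark 1** The choice $\delta_j=\delta/(j(j+1))$ needs no knowledge of $I$, $V$, or $K$. By (ii), it gives (U) conditionally on every data sequence, using at most $cM_\epsilon J(\kappa+\log(J/\delta))$ replications.

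### 3.3 Analysis of Look-ahead SA

Only Assumption 1 is used here. Within an epoch, let
$$d(k)=\mathbb E[r_k(y)\mid Z_1,\dots,Z_s,\,y],\qquad s\le k\le K.$$
By (1), $d$ is nondecreasing. We say that a forecast *errs* if it labels $k$ fresh although $d(k)\ge\epsilon/2$, or stale although $d(k)\le\tau$.

**Lemma 4** A forecast errs with probability at most $e^{-\nu}$ and uses at most $c\,\nu\tau^{-1}\log^2(1/\tau)$ replications.

*Proof.* Consider one vote in Test $(\pi,t)$, and write $r=r_\pi(y)$. By (2), $r_\pi(z)\le t/8$ except with probability $1/64$. Given $z$, the average has mean $r-r_\pi(z)$. By strong convexity, its variance is at most $\|y-z\|^2/M_t\le4(r+r_\pi(z))/M_t$.

Suppose $r_\pi(z)\le t/8$. If $r\ge t$, a vote other than "high" requires a deviation of at least $3r/8$. If $r\le t/4$, a "high" vote requires a deviation of at least $t/4$. Chebyshev's inequality bounds either probability by $1/32$. So in these two cases a vote is wrong with probability at most $1/16$, and the majority is wrong with probability at most $\tau$.

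Let $Q$ be the number of tests returning "high" in the forecast. It is a sum of independent Bernoulli variables. For $0\le r\le1/2$,
$$\sum_{l:\,t_l\le r}t_l\ge r-\tau,\qquad\sum_{l:\,t_l<4r}t_l\le8r,\qquad\sum_lt_l\le2.$$
Averaging over the continuation of the data gives
$$(1-\tau)(d(k)-\tau)\le\tau\,\mathbb E[Q]/\nu\le8d(k)+2\tau.$$
Thus $\mathbb E[Q]\ge48\nu$ if $d(k)\ge\epsilon/2=50\tau$, and $\mathbb E[Q]\le10\nu$ if $d(k)\le\tau$. Chernoff's bounds give the error probability. Each level $l$ uses at most $c\,\nu2^lt_l^{-1}\log(1/\tau)$ replications, and there are at most $c\log(1/\tau)$ levels. ∎

**Theorem 2** Under Assumption 1 and for any input model, look-ahead SA satisfies (E) at cost at most
$$c\,M_\epsilon\Big(1+\frac V\epsilon\Big)\log^4\big((K+2)M_\epsilon\big).$$

*Proof.* By the choice of $\nu$, some forecast in a given epoch errs with conditional probability at most $\tau^2$. If none errs, then $d(k)<\epsilon/2$ for $S_j\le k<T_j$, and $d(T_j)>\tau$ if $T_j\le K$.

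The time $T_j$ is fixed before any later data are seen. Markov's inequality, (1), and (2) therefore give
$$\mathbb P(J\ge j+1)\le\big(\tau^2+\tfrac14\big)\mathbb P(J\ge j)+\tau^{-1}\mathbb E[f^*_{S_j}-f^*_{S_{j+1}}].$$
This implies (3) with $\Phi_k=-f_k^*/\tau$, so $\mathbb E[J]\le2+2V/\tau\le2+1/\tau$. Lemma 4 now gives the cost.

For fixed $k$, the event $\{J\ge j,\ S_j\le k<T_j\}$ is determined when $T_j$ is chosen, and exactly one such event occurs. Given the history at that moment, $r_k(y_j)$ has mean $d(k)$. This is below $\epsilon/2$ if no forecast of the epoch errs, and is at most $1/2$ in any case. Hence $\mathbb E[r_k(x_k)]\le\epsilon/2+\tau^2\mathbb E[J]/2\le\epsilon$. ∎

## 4 LOWER BOUNDS

In this section the procedure is arbitrary. It may be randomized and adaptive, know the input model, and retain all of its simulation output.

We use the *normal model*: $\theta^*\sim N(0,\mathrm{Id}_3)$, and given $\theta^*$ the observations are i.i.d. $N(\theta^*,\sigma^2\mathrm{Id}_3)$. With $N_k$ observations by period $k$, the posterior is $N(\bar\theta_k,v_k\mathrm{Id}_3)$, where $v_k=\sigma^2/(\sigma^2+N_k)$. The means $\bar\theta_k$ have independent centered normal increments, with $\mathrm{Cov}(\bar\theta_l-\bar\theta_k)=(v_k-v_l)\mathrm{Id}_3$ for $k<l$. Also $I=\frac32\log(1/v_K)$.

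Fix a smooth $\phi$ supported in $(-\frac12,\frac12)^3$ such that $|\phi|\le1$, $\|\nabla\phi\|\le\frac14$, $\|\nabla^2\phi\|\le1$, and $\phi(u)=bu_1$ on $[-\frac14,\frac14]^3$. Here $b\in(0,\frac14]$ is an absolute constant. Let $w=24\sqrt\epsilon/b$, and suppose $w\le1/200$. For $0\le a\le1/20$ and coefficients $\lambda_z(\theta)\in[-1,1]$, $z\in\mathbb Z^3$, define on $X=[-\frac1{10},\frac1{10}]^3$
$$f(x,\theta)=\|x-a\sin\theta\|^2+w^2\sum_z\lambda_z(\theta)\,\phi(x/w-z),$$
$$G(x,\theta,\omega)=2(x-a\sin\theta)+\sum_z\big(w\lambda_z(\theta)+\omega\big)\nabla\phi(x/w-z).$$
The sine acts coordinatewise, and $\omega\sim N(0,1)$. The bumps have disjoint supports, so Assumptions 1 and 2 hold with $\mu=C=1$ and $L=3$. Strong convexity gives
$$V\le\tfrac12\sup_\theta\|\nabla_xf(0,\theta)\|^2\le\tfrac12(2\sqrt3\,a+w/4)^2.\tag{7}$$

Call $wz+w[-\frac12,\frac12)^3$ the *cell* $z$, and $wz+w[-\frac18,\frac18]^3$ its *core*. Put
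$$u_k=a\int\sin\theta\,\pi_k(d\theta)=ae^{-v_k/2}\sin\bar\theta_k.$$
If $u_k$ lies in the core of cell $z$, then $\nabla f_k$ vanishes at $u_k-\frac12wb\,(\int\lambda_z\,d\pi_k)\,e_1$. An $\epsilon$-optimal decision is within $\sqrt{2\epsilon}$ of this point. Thus the statistic $\hat\lambda_k=2(u_k-x_k)^Te_1/(wb)$ satisfies
$$u_k\text{ in the core of cell }z\ \text{ and }\ r_k(x_k)\le\epsilon\quad\Longrightarrow\quad\Big|\hat\lambda_k-\int\lambda_z\,d\pi_k\Big|\le\tfrac18.\tag{8}$$

We use the standard change-of-measure inequality (see Kaufmann et al. 2016). Suppose two problems differ only in their coefficients. Let $Q$ count the replications, up to period $k$, at which their outputs can differ. Each such replication contributes at most $2w^2$ to the divergence. By the chain rule and data processing, any event $A$ determined by the procedure's history through period $k$ satisfies
$$2w^2\,\mathbb E_P[Q]\ge P(A)\log\frac1{P'(A)}-\log2.\tag{9}$$
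The same holds if the pair of problems, the data, and $A$ depend on side variables that have a common law under $P$ and $P'$. Below, $\delta_0>0$ is a sufficiently small absolute constant.

The first bound uses the transience of a three-dimensional random walk: the optimum keeps entering cells in which little has been simulated.

**Lemma 5** Let $a\ge10w$. Let $k_1<\dots<k_q$ satisfy $v_{k_1}\le\frac12$ and $v_{k_j}-v_{k_{j+1}}\ge(w/a)^2$. Suppose that $\mathbb P(r_{k_j}(x_{k_j})>\epsilon)\le\delta\le\delta_0$ for every $j$ and every choice of constant coefficients $\lambda_z\in\{-1,1\}$. Then for some such choice, the cost is at least $c\,q\,w^{-2}\log(1/\delta)$.

*Proof.* Draw the $\lambda_z$ as independent random signs. Let $z_j$ be the cell containing $u_{k_j}$. Let $E_j$ be the event that $\|\bar\theta_{k_j}\|_\infty\le1$ and $u_{k_j}$ lies in the core of $z_j$.

For $v\le\frac12$, the map $t\mapsto ae^{-v/2}\sin t$ on $[-1,1]$ has derivative between $0.4a$ and $a$, and its range contains $[-a/2,a/2]$. The coordinates of $\bar\theta_{k_j}$ are independent, with density at least $1/5$ on $[-1,1]$. In each coordinate, the cores occupy at least a fifth of $[-a/2,a/2]$. Hence $\mathbb P(E_j)\ge\zeta:=25^{-3}$.

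Let $Q_j$ count the replications run in cell $z_j$ by period $k_j$. Take the data and the signs as side variables, conditioned on $E_j$. Let $P$ be the resulting law, and let $P'$ be the law when the simulator answers with $\lambda_{z_j}$ reversed. For $A=\{\hat\lambda_{k_j}\lambda_{z_j}>0\}$, (8) gives $P(A)\ge1-\delta/\zeta$. Reversing $\lambda_{z_j}$ preserves the law of the side variables, so $P'(A)\le\delta/\zeta$. By (9),
$$\mathbb E[Q_j\mathbf 1_{E_j}]\ge\frac{\zeta}{8w^2}\log\frac1\delta.\tag{10}$$

Now consider a replication run in a period in $(k_{i-1},k_i]$, where $k_0=-1$. It can contribute to $Q_j\mathbf 1_{E_j}$ only for $j\ge i$. For $j>i$, this requires $\bar\theta_{k_j}$ to fall in a box with sides at most $2.5w/a$, determined by the location of the replication.

The increment $\bar\theta_{k_j}-\bar\theta_{k_i}$ is independent of the signs and of $\mathscr G_{k_i}$. Its variance is at least $(j-i)(w/a)^2$ in each coordinate. The box therefore has conditional probability at most $(2.5/\sqrt{2\pi(j-i)})^3\le(j-i)^{-3/2}$.

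So each replication is counted at most $1+\sum_{l\ge1}l^{-3/2}<4$ times in expectation. Summing (10) over $j$ bounds the cost averaged over the signs, and some choice of signs attains at least the average. ∎

The second bound hides rare changes of the optimum at every scale of the parameter.

**Lemma 6** Let $a=0$, $\sigma=1$, $K=q\ge1$, and $N_k=4^k-1$. Suppose that (U) holds with $\delta\le\delta_0$ whenever $\lambda_0$ is an indicator function and the other $\lambda_z$ vanish. Then on one such problem, the cost is at least $c\,q\,w^{-2}\log(1/\delta)$.

*Proof.* For each level $j=1,\dots,q$, partition $\mathbb R$ into intervals of length $64\cdot2^{-j}$, with an independent uniform offset. Mark every interval independently with probability $p=1/(20q)$. Let $\lambda_0(\theta)$ indicate that $\theta_1$ lies in some marked interval. Let $D_j$ be the level-$j$ interval containing $\theta_1^*$, and define
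$$E_j=\{\pi_j(\{\theta:\theta_1\in D_j\})\ge\tfrac34\},\qquad A_j=E_j\cap\{\hat\lambda_j\le\tfrac12\}.$$

In period $j$ the posterior standard deviation is $2^{-j}$. Averaging over the offset, an independent posterior draw falls outside $D_j$ with probability at most $\sqrt2/64$. Markov's inequality gives $\mathbb P(E_j)\ge0.9$. Next, $\mathbb E\int\lambda_0\,d\pi_j\le qp=1/20$, so $\int\lambda_0\,d\pi_j>3/8$ has probability at most $2/15$. Since $u_j=0$, (8) gives $\mathbb P(A_j)\ge0.9-2/15-\delta$.

Let $P_0$ be the law conditional on none of $D_1,\dots,D_q$ being marked, an event of probability at least $19/20$. Then $P_0(A_j)\ge1/2$.

Let $P_j$ be the law conditional on $D_j$ being the only marked one among them. These $q$ events are disjoint, and each has probability $p(1-p)^{q-1}\ge1/(40q)$. If $D_j$ is marked and $A_j$ occurs, then $\int\lambda_0\,d\pi_j\ge3/4$, so $r_j(x_j)>\epsilon$ by (8). Guarantee (U) therefore implies
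$$\frac1q\sum_jP_j(A_j)\le40\delta.$$

Under $P_0$ and $P_j$, the variable $\theta^*$, the data, the offsets, and the marks of the other intervals have the same law. Given these, the two problems differ only where $\theta_1\in D_j$. Let $Q_j$ count the replications run by period $j$ with $\theta_1\in D_j$. By (9) and Jensen's inequality,
$$2w^2\sum_j\mathbb E_{P_0}[Q_j]\ge q\Big(\frac12\log\frac1{40\delta}-\log2\Big)\ge\frac q4\log\frac1\delta.$$
Also $\mathbb E[Q_j]\ge\frac{19}{20}\mathbb E_{P_0}[Q_j]$.

Finally, consider a replication run in period $i$. Given the problem and $\mathscr G_i$, the density of $\theta_1^*$ is at most $2^{i-1}$. The replication thus contributes to $Q_j$, $j\ge i$, with probability at most $32\cdot2^{i-j}$. These probabilities sum to at most 64. So the cost averaged over problems is at least $\frac1{64}\sum_j\mathbb E[Q_j]$. ∎

**Theorem 3** There are absolute constants $c,c_0,\delta_0>0$ such that the following holds. Let $L\ge3\mu$, $\bar I\ge3$, and $c_0\epsilon\le\bar V\le C^2/(2\mu)$. Consider the problems that satisfy Assumptions 1 and 2 and have $I\le\bar I$ and $V\le\bar V$.

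(i) A procedure that satisfies (E) on all of them has cost at least $cM_\epsilon\bar V/\epsilon$ on one of them, with $K=\mathscr O(\bar V/\epsilon)$.

(ii) A procedure that satisfies (U) on all of them, with $\delta\le\delta_0$, has cost at least $cM_\epsilon(\bar I+\bar V/\epsilon)\log(1/\delta)$ on one of them.

Both bounds hold within the normal model with $n=3$. Consequently, for fixed $\kappa\ge3$ and $\delta\le\min\{\delta_0,(\bar I+\bar V/\epsilon)^{-1}\}$, the minimax cost of (U) over the whole class is
$$\Theta\Big(\frac{C^2}{\mu\epsilon}\Big(\bar I+\frac{\bar V}\epsilon\Big)\log\frac1\delta\Big).$$

*Proof.* Take $a^2=\bar V/200$. Then $a\le1/20$, and $w\le a/10$ if $c_0$ is large. By (7), $V\le\bar V$, both for this $a$ and for $a=0$.

For Lemma 5, let $\sigma^2=\lfloor a^2/(16w^2)\rfloor$, $K=2\sigma^2+1$, and $N_k=\sigma^2+k-1$ for $k\ge1$. Then $v_k$ falls from $1/2$ to $1/4$ in steps of at least $1/(16\sigma^2)\ge(w/a)^2$, and $I=\frac32\log4<3$. The lemma applies with $q=K\asymp\bar V/\epsilon$. This gives the term $\bar V/\epsilon$ in (ii).

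Under (E), Markov's inequality gives $\mathbb P(r_k(x_k)>\epsilon/\delta_0)\le\delta_0$. The same construction with tolerance $\epsilon/\delta_0$ proves (i), after enlarging $c_0$.

In Lemma 6, $I=3q\log2$, so we may take $q=\lfloor\bar I/(3\log2)\rfloor\ge\bar I/5$. This gives the term $\bar I$. The larger of the two terms is at least half their sum. The last statement follows from Theorem 1. ∎

**Remark 2** The problems in Lemma 6 have $V=\mathscr O(\epsilon)$ and $K\asymp I$. On them, Theorem 2 delivers (E) at the cost of $\mathscr O(\log^4((I+2)M_\epsilon))$ solves, whereas (U) requires $\Omega(I)$ solves.

Song and Shanbhag (2019) list the removal of the unbiased-gradient assumption as future work. The same number of solves is needed when only function values are available.

**Corollary 1** Suppose a replication returns only $F(x,\theta,\omega)$, with $\mathbb E[F]=f(x,\theta)$ and $\mathbb E[F^2]\le C_0^2$, and let $\epsilon\le C_0$. Suppose these properties, $\mu$-strong convexity, and Assumption 2 hold on the $\sqrt{\epsilon/L}$-neighborhood of $X$. Then, up to constants, the cost bounds of Theorems 1 and 2 hold with $M_\epsilon$ replaced by $\kappa n^2C_0^2/\epsilon^2$. For $c_0\epsilon\le\bar V\le C_0/2$, the lower bounds of Theorem 3 hold with $M_\epsilon$ replaced by $C_0^2/\epsilon^2$.

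*Proof.* Let $h^2=\epsilon/L$, and let $u$ be uniform on the unit sphere. Then $(n/h)F(x+hu,\theta,\omega)u$ is unbiased for the gradient of $f^h$, the average of $f$ over the ball of radius $h$ (Flaxman et al. 2005). Its second moment is at most $n^2C_0^2/h^2$.

The function $f^h$ is $\mu$-strongly convex and $L$-smooth, and $0\le f^h-f\le\epsilon/2$. Its value of information is therefore at most $V+\epsilon/2$. Apply the two schemes to $f^h$ with tolerance $\epsilon/2$.

For the lower bounds, scale so that $\mu=C_0=1$ and take $F=f+\omega/2$ in the problems above. The divergence per replication in (9) becomes at most $8w^4$. The rest of the proofs is unchanged. ∎

Finally, we return to the regular setting of Song and Shanbhag (2019), where the tolerance shrinks as data accumulate.

**Corollary 2** Consider the normal model with $\sigma=1$ and $N_k=k$. Take the problems with $\mu=C=1$, $L=3$, and $\nabla_xf$ $\frac12$-Lipschitz in $\theta$. Then $R_k=\mathscr O(1/k)$. For $K$ above an absolute constant and $1/K\le\eta\le1$, the minimax cost of ensuring $\mathbb E[r_k(x_k)]\le\eta/k$ for all $1\le k\le K$ is $\Theta(K/\eta^2)$.

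*Proof.* Let $x_s^*$ minimize $f_s$. Its optimality condition and strong convexity give
$$r_k(x_s^*)\le\tfrac12\|\nabla f_k(x_s^*)-\nabla f_s(x_s^*)\|^2.$$
Given the data through period $s$, $\nabla f_k(x_s^*)$ is a $\frac12$-Lipschitz function of $\bar\theta_k$ with mean $\nabla f_s(x_s^*)$. Hence $\mathbb E[f_s^*-f_k^*]\le\frac38(v_s-v_k)$. The same argument with $\theta^*$ in place of $\bar\theta_k$ gives $R_s\le\frac38v_s$.

For the upper bound, run $\mathrm{SA}(\pi_s,\lceil8s/\eta\rceil)$ in period $s=1$, and repeat in period $\lceil(1+\eta)s\rceil$ after each solve in period $s$. Between solves, (1) and (2) give
$$\mathbb E[r_k(x_k)]\le\frac{\eta}{4s}+\frac{3\eta}{8k}\le\frac\eta k.$$
The costs form a geometric sum of order $K/\eta^2$.

For the lower bound, use Lemma 5 with $a=1/20$, $\delta=\delta_0$, and $\epsilon=2\eta/(K\delta_0)$. Since $v_k-v_{k+1}\ge(K+1)^{-2}$ for $k<K$, there are $q\ge c/\eta$ admissible periods in $[K/2,K]$. The gradients of these problems are $\frac1{10}$-Lipschitz in $\theta$. ∎

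By (2), meeting this tolerance in the last period alone costs $\mathscr O(K/\eta)$. Meeting it throughout the stream therefore costs an extra factor of order $1/\eta$ in the worst case.

## 5 CONCLUSIONS

For strongly convex SO under an arbitrary Bayesian input model, the worst-case price of streaming data is $V/\epsilon$ solves for accuracy in expectation. For smooth, well-conditioned objectives, accuracy in all periods at once costs $I+V/\epsilon$ solves. Both statements hold up to the logarithmic factors and in the parameter ranges given in Theorems 1–3.

The lower bounds are minimax statements, so individual problems can be cheaper. We have not optimized the dependence on $\kappa$ or charged for posterior computation. Common random numbers, decision-dependent data, and a version of Theorem 1 for nonsmooth objectives remain to be studied.
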